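# OPTIMAL MULTI-PASS GOODNESS OF FIT TESTS FOR SPARSE SAMPLES: AN ITERATED-LOGARITHM LAW FOR MEMORY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the problem of deciding whether $n$ samples from an alphabet of size $m\gg n$ are uniform or at least a fixed total-variation distance from uniform. The test has $s$ bits of memory and reads the samples a fixed number $p\ge2$ of times. The trade-off between samples and memory in this model was known only up to logarithmic factors.

We show that it is governed, with an exact constant, by the $(2p-1)$-fold iterated logarithm $\log_2^{[2p-1]}$. If $m=o(n^2)$ and $s=(\sigma+o(1))\,n\log_2^{[2p-1]}(m/n)$ with $\sigma\le1$, the optimal generalized error exponents are $2\sigma-\sigma^2$ times those available with unlimited memory. At fixed error probabilities, for $m^{1/3+c}\le s\le m^{1/2}$ with $c>0$ fixed, the number of samples required is $(\Lambda^*+o(1))\,m\log_2^{[2p-1]}(m)/s$, where $\Lambda^*$ is determined by a test between two Poisson laws. A filtered coincidence-based test attains both limits.

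*Index Terms*— goodness of fit, generalized error exponent, limited memory, multi-pass streaming, optimal test

## 1. INTRODUCTION

When the alphabet is much larger than the sample, evidence against uniformity comes from repeated symbols. Huang and Meyn [1, 2] proved that Paninski's coincidence-based test [3] has the best possible generalized error exponents. That test must remember which symbols it has seen, which takes about $\log_2(m/n)$ bits per sample. We ask what is optimal when this much memory is unavailable but the data can be read again.

One might expect $p$ passes to be worth a factor of $p$ in memory. In the regimes treated here, each additional pass is worth an unbounded factor. The cost per remembered sample is $\log_2\log_2\log_2(m/n)$ bits with two passes, and each further pass applies the logarithm twice more. We prove that no test does better, including in the leading constant.

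The hardness result is the main contribution. The argument of [1] bounds the likelihood ratio of the entire sample, so it cannot reflect a memory constraint. We instead move continuously from the null hypothesis toward the alternative, and bound the speed at which the probability of a decision can change. This bounds false alarm and missed detection together.

### 1.1. Problem statement

The samples $Z_1,\dots,Z_n$ are i.i.d. on $[m]$. Their law is the uniform distribution $\pi$ under $H0$. Under $H1$ it is an unknown member of
$$\Pi_m=\{\mu:\tfrac12\|\mu-\pi\|_1\ge\varepsilon\},$$
where $\varepsilon\in(0,1)$ is fixed.

A *$(p,s)$-test* reads $Z_1,\dots,Z_n$ in this order $p$ times, holding a state in $\{0,1\}^s$. Each new state is an arbitrary function of the old state, the current sample, the position, the pass number, and a random seed $\omega$. The seed is independent of the data and is not charged to memory. The decision $\phi_n\in\{0,1\}$ is a function of the final state and $\omega$. Write
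$$P_F=\mathsf P_\pi\{\phi_n=1\},\qquad P_M=\sup_{\mu\in\Pi_m}\mathsf P_\mu\{\phi_n=0\}.$$
The generalized error exponents of a sequence of tests are
$$J_F(\phi)=\liminf_{n\to\infty}\frac m{n^2}\log\frac1{P_F},\qquad J_M(\phi)=\liminf_{n\to\infty}\frac m{n^2}\log\frac1{P_M}.$$
Logarithms are natural unless a base is shown, and $\log^{[k]}$ denotes the $k$-fold iterate.

### 1.2. Previous results

Let $\kappa=\kappa(\varepsilon)$ equal $4\varepsilon^2$ for $\varepsilon\le\frac12$ and $\varepsilon/(1-\varepsilon)$ otherwise. For $\tau\in[0,\kappa]$ put
$$J_F^*(\tau)=\tfrac12\big[(1+\tau)\log(1+\tau)-\tau\big],\qquad J_M^*(\tau)=\tfrac12\Big[\kappa-\tau-(1+\tau)\log\frac{1+\kappa}{1+\tau}\Big].$$

**Theorem 1.1** (Unlimited memory [1, 2]). *If $n=o(m)$ and $m=o(n^2)$, the pairs $(J_F^*(\tau),J_M^*(\tau))$ form the optimal trade-off curve, and the coincidence-based test attains them.*

Sharp constants without a memory constraint were later studied for $\varepsilon\to0$ by Gupta and Price [4].

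The streaming problem was introduced by Diakonikolas, Gouleakis, Kane and Rao [5]; see also [6]. For one pass, small fixed $\varepsilon$, constant error and $m^{0.35}\le s\le m^{1/2}$, they show that $\Theta(m\log m/s)$ samples are necessary and sufficient. Their test counts coincidences between a stored group of samples and the remaining ones. For several passes, Li and Lyu [7] proved $psn=\tilde\Omega(m/\varepsilon^2)$, where logarithmic factors are suppressed.

Iterated logarithms are known in communication complexity. Building on Håstad and Wigderson [8], Sağlam and Tardos [9] showed that deciding disjointness of two $k$-sets in $r$ rounds takes $\Theta(k\log^{[r]}k)$ bits. Brody et al. [10] studied finding the intersection. Our test combines the alternating filters of [8, 9] with a statistic of the kind used in [5]. The lower bound of [9] concerns worst-case inputs and holds up to a constant factor, and we do not use it.

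## 2. MAIN RESULTS

Fix $p\ge2$ and $\varepsilon\in(0,1)$, and define
$$w=\min\Big\{n,\ \frac{s}{\log_2^{[2p-1]}(m/n)}\Big\},\qquad \Lambda=\frac{nw-w^2/2}{m}.\tag{1}$$
To first order, $\Lambda$ is the expected number of coincidences under $H0$ that involve one of the first $w$ samples.

**Theorem 2.1** (Exact exponent region). *Suppose $n=o(m)$, $m=o(n^2)$ and $w/n\to\sigma\in[0,1]$. Let $\rho=2\sigma-\sigma^2$ and $\tau\in[0,\kappa]$.*

*(i) There are deterministic $(p,s)$-tests with $J_F\ge\rho J_F^*(\tau)$ and $J_M\ge\rho J_M^*(\tau)$.*

*(ii) Every sequence of $(p,s)$-tests with $J_F>\rho J_F^*(\tau)$ has $J_M\le\rho J_M^*(\tau)$.*

Thus a point of the curve in Theorem 1.1 with $0<\tau<\kappa$ is attainable in $p$ passes if and only if $s\ge(1-o(1))\,n\log_2^{[2p-1]}(m/n)$.

The second theorem allows memory polynomially smaller than $n$. Let $\beta(\Lambda,\alpha)$ be the probability of missed detection of the Neyman–Pearson test of level $\alpha$ for $\mathrm{Poisson}(\Lambda)$ against $\mathrm{Poisson}((1+\kappa)\Lambda)$.

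**Theorem 2.2** (Exact error probabilities). *Fix $\alpha\in(0,1)$ and $c>0$. Suppose $m\to\infty$, $n\le m^{2/3-c}$ and $\Lambda\to\Lambda_0\in(0,\infty)$. Then the infimum of $P_M$ over $(p,s)$-tests with $P_F\le\alpha$ converges to $\beta(\Lambda_0,\alpha)$.*

The function $\beta(\cdot,\alpha)$ is continuous and decreases from $1-\alpha$ to $0$. The decrease is strict, since a threshold test on a thinned Poisson count is not a threshold test on the original count. So for $0<\beta<1-\alpha$ there is a unique $\Lambda^*$ with $\beta(\Lambda^*,\alpha)=\beta$. Solving (1) for $n$ gives the following.

**Corollary 2.3.** *Fix $\alpha,\beta,c>0$ with $\alpha+\beta<1$. For $m^{1/3+c}\le s\le m^{1/2}$, the least $n$ for which some $(p,s)$-test has $P_F\le\alpha$ and $P_M\le\beta$ is*
$$n=(\Lambda^*+o(1))\,\frac{m\,\log_2^{[2p-1]}m}{s}.$$

## 3. PROOF

The idea of the hardness proof is as follows. Cut the stream between two samples. The two sides exchange $2p-1$ memory states before the decision is determined. Suppose the first state raises the probability of the earlier sample's value by only a moderate factor. Then the reply can usually raise that of the later sample by at most about the exponential of this factor, and so on. Unless the first state spends about $\log_2^{[2p-1]}(m/n)$ bits on the earlier sample, the rounds run out before a coincidence can be confirmed. We show that unconfirmed coincidences have negligible influence on the decision, and that the others are dominated by a Poisson count.

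*Case A* is the setting of Theorem 2.1 with $\sigma>0$, and *Case B* is that of Theorem 2.2. Put
$$\lambda=n/m,\quad R=2p-1,\quad S=s\log2,\quad B=\log^{[R]}(1/\lambda),\quad T=e^{\sqrt{\log(1/\lambda)}}.$$
In both cases $\Lambda$ is bounded away from zero, and for large $n$,
$$\lambda w/2\le\Lambda\le\lambda w,\qquad w\ge m^{1/3},\qquad T^2n\lambda^2=o(\Lambda).\tag{2}$$

For $\theta\ge0$, let $U\subseteq[m]$ contain each symbol independently with probability $e^{-\theta}$. Draw the samples i.i.d. uniformly from $U$, or arbitrarily if $U$ is empty. Let $\mathsf P_\theta$ be the joint law of $U$, the samples and the seed. Then $\mathsf P_0$ is the null hypothesis. The first lemma connects this family to the alternative.

**Lemma 3.1.** *Fix $\varepsilon'\in(\varepsilon,1)$ and $\gamma>1$, and let $\theta_1=\log(1+\kappa(\varepsilon'))$. There is $c_1>0$ such that every test satisfies*
$$\mathsf P_{\theta_1}\{\phi_n=0\}\le e^{o(\Lambda)}(P_M+e^{-c_1n})^{1-1/\gamma}+e^{-c_1n}.$$

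The second lemma uses the memory constraint. Let $N_v$ be a Poisson variable with mean $v$.

**Lemma 3.2.** *Fix $\theta_1,C_0>0$ and $0<\delta\le1/20$. Let $E$ be either decision event of a $(p,s)$-test, and put*
$$f(\theta)=\mathsf P_\theta(E),\qquad \Lambda'=(1+6\delta)\Lambda,\qquad v=\Lambda'e^\theta.$$
*For each $\theta\in[0,\theta_1]$ with $f(\theta)\ge e^{-C_0\Lambda}$, there is a random variable $H$ such that*
$$f'(\theta)/f(\theta)=\mathsf E_\theta[H\mid E]+o(\Lambda),\tag{3}$$
$$\mathsf E_\theta\,\Phi(H)\le\mathsf E\,\Phi(N_v-v)\quad\text{for every convex }\Phi.\tag{4}$$
*The error term is uniform in $\theta$ and in the test.*

We also use the following consequence of Jensen's inequality. With $D=D(\theta)=-\log f(\theta)$,
$$\mathsf E_\theta[X\mid E]\le D+\log\mathsf E_\theta e^X.\tag{5}$$

### 3.1. Hardness results

*Proof of Theorem 2.1(ii).* The case $\sigma=0$ follows from the case $\sigma>0$ by adding memory, so assume Case A. Apply (5) to $-\eta H$ and use (3) and (4). For bounded real $\eta$, as long as $D\le C_0\Lambda$,
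$$\eta D'-D\le v(e^{-\eta}-1+\eta)+o(\Lambda).\tag{6}$$
For a constant $\theta_*$, take $\eta=\theta-\theta_*$ and
$$D_*(\theta)=\Lambda'e^{\theta_*}(e^\eta-1-\eta).$$
This function satisfies $\eta D_*'-D_*=v(e^{-\eta}-1+\eta)$. Hence (6) gives
$$\big((D-D_*)/\eta\big)'\le o(\Lambda)\qquad\text{when }|\eta|\ge\delta.\tag{7}$$

Let $\theta_0=\log(1+\tau)$ and take $\theta_1$ from Lemma 3.1. Choose the decision event $E$ with $f(\theta_0)\ge\frac12$, so that $D(\theta_0)=o(\Lambda)$. Integrate (7) from $\theta_0$, using $\theta_*=\theta_0-\delta$ to the right and $\theta_*=\theta_0+\delta$ to the left. In both directions,
$$D\le D_*+o(\Lambda).$$
Taking $C_0$ large, continuity shows that the condition $D\le C_0\Lambda$ persists throughout $[0,\theta_1]$.

Recall that $2\Lambda\sim\rho n^2/m$. If $E=\{\phi_n=1\}$, evaluation at $\theta=0$ gives
$$-\log P_F\le2\Lambda\big(J_F^*(\tau)+O(\delta)+o(1)\big).$$
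For small $\delta$ and large $n$ this contradicts $J_F>\rho J_F^*(\tau)$. So $E=\{\phi_n=0\}$, and evaluation at $\theta_1$ gives
$$-\log\mathsf P_{\theta_1}\{\phi_n=0\}\le2\Lambda\big(J_M^*(\tau)+O(\delta+\varepsilon'-\varepsilon)+o(1)\big).$$
Apply Lemma 3.1, noting that $\Lambda=o(n)$. Then let $\delta\to0$, $\varepsilon'\to\varepsilon$ and $\gamma\to\infty$. □

*Proof of the hardness part of Theorem 2.2.* Take $E=\{\phi_n=1\}$. Let $k$ be the threshold of the randomized upper-tail test of level $\alpha$ for $\mathrm{Poisson}(\Lambda')$. Let $F(\theta)\ge\alpha$ be its rejection probability at mean $v$. The score of the Poisson law with respect to $\theta$ is $N_v-v$, so
$$F'=(k-v)F+\mathsf E(N_v-k)_+.$$
Also $\mathbb I_EH\le(k-v)\mathbb I_E+(H+v-k)_+$. Lemma 3.2 therefore gives, whenever $f\ge F$,
$$(f-F)'\le(k-v)(f-F)+o(1).$$
Since $f(0)\le F(0)$ and $k-v$ is bounded, Gronwall's inequality yields $f(\theta_1)\le F(\theta_1)+o(1)$. Lemma 3.1 and the same three limits give $\liminf P_M\ge\beta(\Lambda_0,\alpha)$. □

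### 3.2. Proof of Lemma 3.2

Write $\mathsf P=\mathsf P_\theta$ and $\nu=\mathsf P(\cdot\mid E)$. Applying (5) to the usual exponential supermartingales gives two bounds.

(a) If $X$ is a sum of at most $k$ martingale differences under $\mathsf P$, each bounded by $b$ in absolute value, then $|\mathsf E_\nu X|\le b\sqrt{2kD}$.

(b) Let $X$ be a sum of adapted $\{0,1\}$ variables. Let $A$ be its compensator, the sum of their conditional means under $\mathsf P$. Then $\eta\,\mathsf E_\nu X\le D+e^\eta\,\mathsf E_\nu A$ for all $\eta>0$.

Call an event *rare* if its probability is $O(ne^{-w/\log T})$. By (2), $w/\log T\gg\Lambda+\log m$, so a rare event has $\nu$-probability smaller than every power of $1/m$. The sums estimated below are polynomially bounded in $m$, and rare events can be ignored in their expectations. In particular we discard all $U$ with $|U|<(1-\delta)me^{-\theta}$, setting $H=0$ there. Thus
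$$u:=1/|U|\le e^\theta/((1-\delta)m).$$

**Step 1: The derivative.** Let $q(U)=\mathsf P(E\mid U)$. Differentiating the product law of $U$ (the Margulis–Russo formula) gives
$$f'=\mathsf E\sum_{j\in U}\big(q(U\setminus\{j\})-q(U)\big).$$
Removing $j$ from $U$ multiplies the density of the samples by $(1-u)^{-n}\mathbb I\{j\text{ is not sampled}\}$. Let $k_t$ be the number of distinct values in $Z_1^t$, and let $M_t=(|U|-k_t)(1-u)^{-t}$. Up to the discarded sets $U$, we have $f'=\mathsf E[\mathbb I_E(M_n-M_0)]$, where
$$M_t-M_{t-1}=(1-u)^{-t}\big(\mathbb I\{Z_t\text{ occurs in }Z_1^{t-1}\}-uk_{t-1}\big).$$
These are martingale differences, and $(1-u)^{-t}=1+O(\lambda)$. By (a), dropping this factor changes the $\nu$-expectation by $O(\lambda\sqrt{n\Lambda})$, which is $o(\Lambda)$ by (2). Hence
$$\frac{f'}f=\mathsf E_\nu W+o(\Lambda),\qquad W=\sum_{i<t}\chi_0(Z_i)\big(\mathbb I\{Z_i=Z_t\}-u\big).\tag{8}$$
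Here, for the pair $(i,t)$, $\chi_0(j)$ indicates that $j$ does not occur in $Z_1^{i-1}$.

If $w=n$, take $H=W$. Its compensator is at most $un^2/2\le v$, and (4) follows as in Step 4. From now on assume $w<n$, so that $S\sim wB$.

**Step 2: What the memory exposes.** Fix a cut $c\in\{1,\dots,n-1\}$. Let message $2k-1$ be the state after position $c$ in pass $k$. Let message $2k$ be the state at the end of pass $k$. Let $\mathcal G_r$ be generated by $\omega$, $U$ and the first $r$ messages.

Once the message values are specified, each odd message constrains only $Z_1^c$, and each even message constrains only $Z_{c+1}^n$. So the two sides are independent given $\mathcal G_r$, and a message leaves the conditional law of the receiving side unchanged.

For $i\le c<t$ and $0\le r\le R$, define
$$g_r(j)=\begin{cases}\mathsf P(Z_i=j\mid\mathcal G_r,Z_1^{i-1}),&r\text{ odd},\\ \mathsf P(Z_t=j\mid\mathcal G_r,Z_{c+1}^{t-1}),&r\text{ even}.\end{cases}$$
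For odd $r$ this law is indexed by $(i,c)$. For even $r$ it is indexed by $t$ alone. Indeed, by conditional independence it is the law of $Z_t$ given $\omega$, $U$, $Z_1^{t-1}$ and the final states of the first $r/2$ passes. In particular $g_0=u$ on $U$.

Each round $r\ge1$ has two filtrations:

- The *left filtration* is $\sigma(\mathcal G_r,Z_{c+1}^n,Z_1^{i-1})$, for $i\le c$. In it, $Z_i$ has law $g_r$ for odd $r$ and $g_{r-1}$ for even $r$.
- The *right filtration* is $\sigma(\mathcal G_r,Z_1^{t-1})$, for $t>c$. In it, $Z_t$ has law $g_{r-1}$ for odd $r$ and $g_r$ for even $r$.

The functions $\chi_0,g_0,\dots,g_r$ of a pair $(i,t)$ are predictable in both filtrations.

Define thresholds by $T_R=T$ and $T_{r-1}=B^{-2}\log T_r$. Induction gives $T_{R-k}\asymp B^{-2}\log^{[k]}(1/\lambda)$ for $2\le k\le R-1$. Since $R\ge3$,
$$\log T_1\sim B,\qquad T_1\le\dots\le T_R=T.$$
Call $j$ *exposed in round $r$* if $g_r(j)>uT_r$. Write
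$$\chi_r(j)=\mathbb I\{g_r(j)\le uT_r\},\qquad \chi^r=\chi_0\chi_1\cdots\chi_r.$$

For odd $r$, let $X_r$ count the indices $i\le c$ for which $Z_i$ is exposed. Let $Y_r$ be the sum over $i\le c$ of the $g_r$-probability of the exposed set. For even $r$, define $X_r$ and $Y_r$ in the same way, summing over all $t$. We claim that outside a rare event, for all cuts and rounds,
$$X_1\le(1+o(1))w,\qquad X_r+Y_r=O(S/\log T_r).\tag{9}$$

To prove this, fix hypothetical values for the relevant messages. Given $\omega$ and $U$, the exposed set $\mathcal H_i$ at a position $i$ is then a function of $Z_1^{i-1}$. Take it to be empty if the conditioning event is null. The product
$$\prod_i T_r^{\mathbb I\{Z_i\in\mathcal H_i\}}e^{-uT_r|\mathcal H_i|}$$
has mean at most one. Sum over the at most $e^{rS}$ hypothetical values and retain the true one, for which $uT_r|\mathcal H_i|\le g_r(\mathcal H_i)$. This gives
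$$\mathsf E\,e^{X_r\log T_r-Y_r}\le e^{rS}.$$
Given the true messages, $Y_r$ is the compensator of $X_r$, so also $\mathsf E\,e^{Y_r/2-X_r}\le1$. Put $y=w/\log T$. Except with probability $2e^{-y}$,
$$X_r\log T_r\le rS+Y_r+y,\qquad Y_r\le2X_r+2y.$$
Thus $X_r\le(rS+3y)/(\log T_r-2)$. A union bound over cuts and rounds proves (9).

**Step 3: Assigning cuts to pairs.** Put
$$\Delta_0=\lceil\delta w\rceil,\qquad d_k=\lfloor\delta\Delta_k\rfloor,\qquad \Delta_{k+1}=\Delta_k+d_k.$$
A pair $i<t$ is *near* if $t-i<\Delta_0$. Otherwise it is *far*, and it has class $k$ when $\Delta_k\le t-i<\Delta_{k+1}$.

Choose uniform offsets $\zeta_k$ modulo $d_k$, independently of everything else. Give a pair of class $k$ the cut $c(i,t)$ equal to the largest integer below $t$ that is congruent to $\zeta_k$. Then $i\le c(i,t)<t$. The functions $g_r$ and $\chi^r$ of a far pair always refer to this cut.

A *cell* consists of the pairs with the same class and cut. There are $O(n/d_k)$ cells of class $k$. Each involves $O(d_k)$ positions, and each position belongs to at most $d_k$ of its pairs. In Case A the total number of cells is bounded.

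For fixed $i\le c$ and large $n$, summing over far pairs,
$$\sum_t\mathsf P_\zeta\{c(i,t)=c\}\le(1-\delta)^{-2}.\tag{10}$$
Indeed, a nonzero term requires $1\le t-c\le\delta(t-i)$, which allows at most $\delta(c-i)/(1-\delta)$ values of $t$. Each nonzero term equals $1/d_k$, and $d_k\ge(1-\delta)\delta(t-i)\ge(1-\delta)\delta(c-i)$.

**Step 4: Construction of $H$.** Let $\mathcal S_t$ consist of the values $Z_i$, $i<t$, such that $\chi_0(Z_i)=1$ and either $(i,t)$ is near or $\chi_1(Z_i)=0$. Put $\psi_t(j)=\mathsf P_\zeta\{j\in\mathcal S_t\}$. The first message depends only on samples up to the cut, so $\psi_t$ is determined by $\omega$, $U$ and $Z_1^{t-1}$. Define
$$a_t=u\sum_j\psi_t(j),\qquad H=\sum_t\big(\psi_t(Z_t)-a_t\big).$$
By (9) and (10), outside a rare event,
$$\sum_ta_t\le u\Big[\delta nw+(1-\delta)^{-2}\sum_{c<n}\min\{c,(1+o(1))w\}\Big]\le v.$$
Set $\psi_t=0$ from the first time the running sum of the $a_t$ would exceed $v$. This changes $H$ only on a rare event.

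Given the past, $\psi_t(Z_t)$ lies in $[0,1]$ and has mean $a_t$. It is therefore dominated in convex order by a Bernoulli variable of mean $a_t$, and hence by $N_{a_t}$. For convex $\Phi$, put $\Psi(x,b)=\mathsf E\,\Phi(x+N_b-b)$, and let $H_t$ be the partial sums of $H$. Then $\Psi(H_t,\,v-a_1-\dots-a_t)$ is a supermartingale. It starts at $\mathsf E\,\Phi(N_v-v)$, and by Jensen's inequality its final value is at least $\Phi(H)$. This proves (4).

Outside a rare event, $W-H$ is the average over the offsets of
$$\sum_{\rm far}\chi^1(Z_i)\big(\mathbb I\{Z_i=Z_t\}-u\big).\tag{11}$$
By (8), it remains to show that this average has $\nu$-expectation $o(\Lambda)$. We work with fixed offsets and then average the resulting bounds.

For $2\le r\le R$, let $Z_*$ denote $Z_i$ for odd $r$ and $Z_t$ for even $r$. Define
$$\Gamma_r=uT_{r-1}\sum_{\rm far}\Big[1-\chi_r(Z_*)+\sum_jg_r(j)(1-\chi_r(j))\Big].$$
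For odd $r$, apply (9) and (10). For even $r$, apply (9) and the fact that each $t$ is in at most $n$ pairs. Outside a rare event, both give
$$\mathsf E_\zeta\Gamma_r=O\Big(\frac{unS\,T_{r-1}}{\log T_r}\Big)=O(\Lambda/B).\tag{12}$$

**Step 5: Coincidences first exposed in a later round.** For $2\le r\le R$, put
$$L_r=\sum_{\rm far}\mathbb I\{Z_i=Z_t\}\,\chi^{r-1}(Z_i)\,(1-\chi_r(Z_i)).$$
We claim that
$$\mathsf E_\zeta\mathsf E_\nu L_r=o(\Lambda).\tag{13}$$
Use the right filtration of round $r$ if $r$ is odd, and the left one if $r$ is even. In either case $Z_*$ is known, and the other sample has law $g_{r-1}$. This law is at most $uT_{r-1}$ wherever $\chi^{r-1}=1$. So the conditional mean of each summand is at most $uT_{r-1}(1-\chi_r(Z_*))$.

In Case B, $D$ is bounded and $\mathsf E_\nu L_r\le e^D\,\mathsf E\Gamma_r$. Thus (12) gives (13).

In Case A, treat the boundedly many cells separately. For odd $r$, group the summands by $t$. The factor $\chi_0$ makes each group $\{0,1\}$-valued, and the compensator is at most $\Gamma_r$. Bound (b) with $e^\eta=\sqrt B$, together with (12), gives (13).

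For even $r$, group the summands by $i$, truncate each group at one, and argue in the same way. The loss from truncation is at most $C_3$, the number of samples whose value has already occurred at least twice. To bound it, let $C_2$ count the samples whose value has already occurred. The compensator of $C_2$ is at most $un^2=O(\Lambda)$, so (b) gives $\mathsf E_\nu C_2=O(\Lambda)$. The compensator of $C_3$ is at most $unC_2$, so (b) with $e^\eta=\lambda^{-1/2}$ gives $\mathsf E_\nu C_3=o(\Lambda)$. This proves (13).

**Step 6: Coincidences never exposed.** For a far pair and $1\le r\le R$, define
$$V_r=\sum_j(g_{r-1}g_r\chi^r)(j),\qquad \hat V_r=\begin{cases}(g_r\chi^r)(Z_t),&r\text{ odd},\\(g_r\chi^r)(Z_i),&r\text{ even}.\end{cases}$$
The decision is determined by $\mathcal G_R$ and $Z_{c+1}^n$. So $E$ is known in the left filtration of round $R$, in which $Z_i$ has law $g_R$. This gives the exact identity
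$$\mathsf E_\nu\big[\mathbb I\{Z_i=Z_t\}\chi^R(Z_t)\big]=\mathsf E_\nu\hat V_R.\tag{14}$$

Now consider the three kinds of difference
$$u\chi^1(Z_i)-V_1,\qquad \hat V_r-V_r,\qquad \hat V_r-\sum_j(g_{r+1}g_r\chi^r)(j)\quad(r<R).\tag{15}$$
Each is a predictable function of one sample minus its conditional mean. The relevant rounds are $1$, $r$ and $r+1$ respectively. The filtration is the left one when that sample is $Z_i$, and the right one when it is $Z_t$.

The functions take values in $[0,uT]$. Hence the sum of any one of the differences over a cell of class $k$ is a martingale with $O(d_k)$ increments, each bounded by $d_kuT$. By (a), the $\nu$-expectation of its sum over all far pairs has absolute value at most
$$\sum_kO\Big(\frac n{d_k}\cdot d_kuT\sqrt{d_k\Lambda}\Big)=O\big(\lambda T\sqrt{n\Lambda}\big)=o(\Lambda).$$
Here we used the geometric growth of $d_k\le n$, and then (2).

Finally, for $r<R$,
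$$0\le\sum_{\rm far}\Big[\sum_j(g_{r+1}g_r\chi^r)(j)-V_{r+1}\Big]\le\Gamma_{r+1}.$$
Combining this with (12) and the bounds for (15), we pass from $u\chi^1(Z_i)$ through $V_1,\hat V_1,V_2,\dots$ to $\hat V_R$:
$$\mathsf E_\zeta\mathsf E_\nu\sum_{\rm far}\big(\hat V_R-u\chi^1(Z_i)\big)=o(\Lambda).\tag{16}$$
Since $\chi^1=\chi^R+\sum_{r=2}^R\chi^{r-1}(1-\chi_r)$, equations (13), (14) and (16) give the required estimate for (11). This proves (3). □

### 3.3. Proof of Lemma 3.1

Draw i.i.d. weights $y_j$, and then independent counts with laws $\mathrm{Poisson}(2\lambda y_j)$. Arrange the resulting symbols in random order and give the first $n$ to the test. We use two weight laws:

- In the first, $y_j=e^{\theta_1}$ with probability $e^{-\theta_1}$, and $y_j=0$ otherwise.
- In the second, $y_j=1\pm2\varepsilon'$ with equal probabilities if $\varepsilon'\le\frac12$. For $\varepsilon'>\frac12$, the second law is the same as the first.

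Both are bounded, with mean one and variance $\kappa(\varepsilon')$. Except with probability $e^{-\Omega(n)}$, there are at least $n$ symbols. Given the weights and the total count, the symbols are i.i.d. with law $y/\sum_jy_j$. The first weight law therefore reproduces $\mathsf P_{\theta_1}$. The second has $\mathsf E(1-y_j)_+=\varepsilon'>\varepsilon$, so by Hoeffding's inequality its normalized weights lie in $\Pi_m$ except with probability $e^{-\Omega(m)}$.

Let $a_k$ and $b_k$ be the probabilities of count $k$ for one symbol under the two laws. Matching two moments gives $a_k-b_k=O(\lambda^3)$ for $k\le2$. For a constant $C$ and all $k$,
$$a_k,b_k\le(C\lambda)^k/k!,\qquad b_k\ge e^{-C\lambda}(2\lambda)^k/k!.$$
Consequently
$$\sum_kb_k(a_k/b_k)^\gamma=1+\sum_kb_k\big[(a_k/b_k)^\gamma-1-\gamma(a_k/b_k-1)\big]=1+O(\lambda^3).$$
The $\gamma$-th moment of the full likelihood ratio is thus $e^{O(m\lambda^3)}$, which is $e^{o(\Lambda)}$ by (2). Hölder's inequality completes the pro. □

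### 3.4. Achievability

First suppose $w/n\to\sigma>0$. Fix a large integer $L$, form $L$ consecutive blocks of length $h=\lfloor n/L\rfloor$, and let $G=\lceil\sigma L\rceil-1$. The statistic $K$ counts the samples, in any block $b$, whose value occurs in some block $a\le\min\{b-1,G\}$.

*Computing $K$.* For $1\le r\le R$, let $Q_r=\log^{[R-r]}(m/n)$, and let $h_r(z)$ be the residue of $z$ modulo $\lceil nQ_r\rceil$. The map $h_R$ is injective. For $a\le G$, list $1$ is the image of block $a$ under $h_1$. It is stored once and shared by all $b>a$.

For each such pair $(a,b)$, list $r+1$ consists of the values $h_{r+1}(z)$ for which $h_r(z)$ is in list $r$. Here $z$ ranges over block $b$ when $r$ is odd, and over block $a$ when $r$ is even. List $r$ can be built during pass $\lceil r/2\rceil$.

A value common to both blocks survives every filter, and list $R$ identifies only values from block $a$. So $K$ is computed exactly during the last pass. If any list $r+1$ exceeds $4n/Q_r$ entries, the test decides $H1$.

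A subset of at most $k$ out of $N$ objects can be stored in $k\log_2(eN/k)+1$ bits. The first lists therefore take
$$(G/L+o(1))\,n\log_2^{[R]}(m/n)$$
bits in total. Since $\log Q_{r+1}=Q_r$, the other lists and the counters take $O(n)$ bits. Because $G/L<\sigma$, everything fits in $s$ bits for large $n$.

Under $H0$, the size of list $r+1$ is at most the number of samples in one block that share an $h_r$-value with the other block. Given the other block, this is binomial with mean at most $2n/Q_r$. Overflow thus has probability $\exp\{-\Omega(n/\log(m/n))\}$, which is negligible in both theorems. Under $H1$, overflow gives the correct decision.

*The law of $K$.* Put $t_b=h\min\{b-1,G\}$ and
$$\Lambda_L=\sum_bht_b/m=(1+O(1/L)+o(1))\Lambda.$$
Under $H0$, a sample in block $b$ is counted with conditional probability at most $t_b/m$.

Under $\mu\in\Pi_m$, put $y_j=m\mu_j$. Set $(A,A')=(1+2\varepsilon,\,8\varepsilon)$ for $\varepsilon\le\frac12$. Otherwise set $A=1/(1-\varepsilon)$ and $A'=A^2$. In both cases $(A-y)^2\ge A'(1-y)_+$ for $y\ge0$, and hence
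$$y\min\{y,2A\}\ge2Ay-A^2+A'(1-y)_+.$$
Averaging over the alphabet gives
$$\frac1m\sum_jy_j\min\{y_j,2A\}\ge2A-A^2+A'\varepsilon=1+\kappa.\tag{17}$$

For the analysis, split each symbol with $y_j>2A$ into equal pieces of weight in $[2A,4A)$, and assign each occurrence to a random piece. Other symbols form one piece each. The total weight of the pieces hit by the first $t_b$ samples is at most $m\mu(\{Z_1,\dots,Z_{t_b}\})$. By (17) its mean is at least $(1-O(\lambda))(1+\kappa)t_b$. Changing one sample changes it by at most $4A$.

Fix $\delta>0$. McDiarmid's inequality shows that, except with probability $e^{-\Omega(n)}$, every sample in block $b$ is counted with conditional probability at least $(1+\kappa-\delta)t_b/m$. This holds uniformly over $\mu\in\Pi_m$.

Thus under $H0$, $K$ is stochastically at most a sum of independent Bernoulli variables with total mean $\Lambda_L$. Under $H1$, up to the exceptional event, it is stochastically at least such a sum with total mean $(1+\kappa-\delta)\Lambda_L$. All the Bernoulli parameters tend to zero.

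In Case A, compare $K$ with $(1+\tau)\Lambda_L$ and apply Chernoff's bounds. In Case B, use the randomized Poisson threshold of level $\alpha-\delta$ and apply Poisson approximation. Letting $L\to\infty$ and $\delta\to0$ sufficiently slowly proves both achievability statements for $\sigma>0$. Theorem 2.1(i) is trivial for $\sigma=0$.

*Case B with $w=o(n)$.* After passing to subsequences, only this case remains. Use the seed to choose a uniformly random set $V\subseteq[m]$ of size $m'=\lceil mw/(\delta n)\rceil$. Put $n'=\lfloor(1-\delta)nm'/m\rfloor$. Decide $H1$ if fewer than $n'$ samples fall in $V$. Otherwise apply the test above to the first $n'$ such samples, with alphabet $V$ and distance $\varepsilon-4\delta$.

Under $H0$, a shortage of samples has probability $o(1)$. Under $H1$, Hoeffding's inequality shows that the average of $(1-y_j)_+$ over $V$ is at least $\varepsilon-\delta$ with probability $1-o(1)$. If $\mu(V)<(1-2\delta)m'/m$, a shortage occurs with probability $1-o(1)$. Otherwise, for small $\delta$, the law $\mu(\cdot\mid V)$ is at distance at least $\varepsilon-4\delta$ from uniform on $V$.

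In the reduced problem $m'/n'\asymp m/n$ and $w/n'\to\delta/(1-\delta)>0$. Its parameter in (1) is $(1-O(\delta))\Lambda$. Letting $\delta\to0$ completes the proof of Theorem 2.2. □

## 4. CONCLUSION

For fixed $\varepsilon$ and fixed $p\ge2$, coincidence counting remains optimal under a memory constraint in the regimes of Theorems 2.1 and 2.2. A memory of $s$ bits is worth $s/\log_2^{[2p-1]}(m/n)$ stored samples, up to the total of $n$. The following questions remain open:

(i) When $w=o(n)$ and $\Lambda\to\infty$, Theorem 2.1 shows only that the two exponents cannot both be positive at scale $n^2/m$. Determining them at scale $\Lambda$ by our method would require Step 5 for an unbounded number of cells, as well as (2).

(ii) Theorem 2.2 assumes $n\le m^{2/3-c}$, which makes triple coincidences negligible. We do not know whether its conclusion holds for all $n=o(m)$.

(iii) If $p$ grows until the iterated logarithm is bounded, the later filters are no longer cheap compared with the first. The exact trade-off in that regime is unknown.
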